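# Lax Bifurcation Logic: No Axiomatization in Finitely Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bifurcation Logic, due to Galmiche, Lang, Méry, and Pym, obtains a separating conjunction, $*$, and its implication, $\mathbin{-\!\!*}$, from incomparability in an order. Its lax variant, interpreted over all rooted partial orders, comes with a labelled tableaux calculus that has finitely many rules. We show that lax $BL$ has no finite axiomatization of Hilbert type, where rules are schematic, have no side-conditions, and preserve truth in each model. Indeed, for every $k$, some valid formula in $k+1$ propositional letters cannot be derived from all such axioms and rules in $k$ letters. The number $k+1$ is the least possible. The $\mathbin{-\!\!*}$-free fragment has no such axiomatization in finitely many letters either. We complement these lower bounds with an infinite, decidable set of axioms that is sound and complete for lax $BL$.

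## 1 Introduction

Bifurcation Logic, $BL$, was introduced by Galmiche, Lang, Méry, and Pym [4]. It adds to $S4$ the connectives $*$ and $\mathbin{-\!\!*}$, where $\phi*\psi$ holds at a world if $\phi$ and $\psi$ hold at two incomparable worlds above it. The frames of $BL$ are trees. Those of *lax* $BL$ are arbitrary rooted partial orders, so branches may merge. A labelled tableaux calculus, $T_{BL}$, is given in [4] for both logics, and Hilbert-type and sequent presentations are left for further work. We determine how far one can go in this direction for lax $BL$.

Our main result is a lower bound. Call a schematic rule without side-conditions *sound* if its conclusion is true throughout every lax model throughout which its premisses are true. For each $k$, we construct a valid formula in $k+1$ letters that is not derivable from the sound rules in $k$ letters. This remains so if we add every rule, such as modus ponens or residuation, that does not depend on how separation is related to the order. The bound is exact, since a valid formula in $k$ letters can be taken as an axiom. The proof depends on merging branches, and says nothing about $BL$ over trees.

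This behaviour differs from that of neighbouring logics. Boolean $BI$, over its relational models, has a finite Hilbert system [5] and a display calculus [2]. Knudstorp [11] has finitely axiomatized another binary modality defined from a partial order, namely that of the supremum. The closest negative results are those of Monk [13] and Jónsson [8] for representable relation algebras, and of Maksimova, Skvortsov, and Shehtman [12] for Medvedev's logic; see also Kikot [10] and Xiao [16]. We take our general strategy from this literature: find a finite structure that refutes a valid formula, but that cannot be told from a genuine frame using few letters.

The difficulty lies in finding the structure. Because $\mathbin{-\!\!*}$ looks down the order, a few letters can define very many worlds. We therefore need a highly symmetric structure, and we need genuine frames that imitate it both upwards and downwards.

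In Section 2, we recall lax $BL$ and fix the notion of a rule. In Section 3, we express a counting principle using $\Box$ and $*$, and define symmetric structures that violate it. In Section 4, we show that few letters cannot detect the violation. The lower bound follows in Section 5. In Section 6, we give an infinite Hilbert calculus and prove it sound and complete.

Some questions remain:

- whether a rule with a freshness condition, as in [14], yields a finite system for lax $BL$;
- whether each additional letter also matters within the $\mathbin{-\!\!*}$-free fragment;
- whether the lower bound survives when rules need only be sound on finite frames.

## 2 Lax Bifurcation Logic

**Definition 1 (Language).** Formulae are built from propositional letters $p$ by the grammar
$$\phi ::= p \mid \top \mid \neg\phi \mid \phi\wedge\phi \mid \Box\phi \mid \phi*\phi \mid \phi\mathbin{-\!\!*}\phi .$$
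We take $\top$ as primitive so that it does not count as a letter. The other Boolean connectives and $\Diamond$ are defined as usual, and $\langle\phi,\psi\rangle$ abbreviates $\neg(\phi\mathbin{-\!\!*}\neg\psi)$.

**Definition 2 (Structure and frame).** A *structure* is a triple $(W,\le,R)$, where $\le$ is a preorder on $W$ and $R$ is a ternary relation that is symmetric in its last two arguments. The *cone* of $w$ is ${\uparrow}w=\{x\mid w\le x\}$.

Two points of a partial order are *separated* if they are incomparable. We regard a partial order as the structure in which $R(w,x,y)$ holds iff $x$ and $y$ are separated points of ${\uparrow}w$. A *lax frame* is a partial order with a least element.

**Definition 3 (Model).** A *model* is a structure with a valuation $V$ that assigns a set of letters to each world. Letters and Boolean connectives are interpreted classically, and

- $w\Vdash\Box\phi$ iff $x\Vdash\phi$ for all $x\ge w$;
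- $w\Vdash\phi*\psi$ iff there are $x,y$ with $R(w,x,y)$, $x\Vdash\phi$, and $y\Vdash\psi$;
- $x\Vdash\phi\mathbin{-\!\!*}\psi$ iff $w\Vdash\psi$ whenever $R(w,x,y)$ and $y\Vdash\phi$.

A model *satisfies* a formula that is true at all of its worlds. A *lax model* is a model on a lax frame. A formula is *valid* if every lax model satisfies it.

Thus $x\Vdash\langle\phi,\psi\rangle$ iff there are $w,y$ with $R(w,x,y)$, $y\Vdash\phi$, and $w\Vdash\psi$.

**Definition 4 (Rule).** A *rule* consists of finitely many premisses and a conclusion, all of which are formulae. An axiom is a rule with no premisses. A rule is *sound* if every lax model that satisfies its premisses satisfies its conclusion. It is *basic* if this holds for all models on all structures. A *derivation* from a set of rules may use any substitution instances of them.

The tautologies, the axioms of $S4$, modus ponens, necessitation, and commutativity of $*$ are basic. So are the two *residuation* rules, which pass in either direction between $(p*q)\to p'$ and $p\to(q\mathbin{-\!\!*}p')$.

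**Definition 5 (Morphism).** A map $h$ from a partial order $P$ to a structure is a *forward morphism* if, for each $z\in P$,

1. $h$ maps ${\uparrow}z$ onto ${\uparrow}h(z)$, and
2. $h$ maps the set of separated pairs in ${\uparrow}z$ onto $\{(x,y)\mid R(h(z),x,y)\}$.

It is a *morphism* if, in addition,

3. whenever $R(w,h(z),y)$, there are $z',z''\in P$ with $R(z',z,z'')$, $h(z')=w$, and $h(z'')=y$.

We call $h(z)$ the *type* of $z$.

**Lemma 6.** *Let $h$ be a morphism and $V$ a valuation on its target. Then $z\Vdash\phi$ under $V\circ h$ iff $h(z)\Vdash\phi$ under $V$.*

*Proof.* By induction on $\phi$. Condition 1 deals with $\Box$, Condition 2 with $*$, and Conditions 2 and 3 with $\mathbin{-\!\!*}$. ∎

## 3 Counting With Separation

**Example 7 (Sessions).** A log is a linearly ordered set of events. Each event belongs to one of $M$ agents and is of one of two kinds, say a request or a grant. Every agent has a session, which is an uninterrupted stretch of its own events that includes both kinds. An auditor cuts the log into $L$ consecutive phases, none of which mixes the kinds. Each session then straddles a cut, and no two sessions straddle the same cut. Hence $M<L$.

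Separation can describe this situation. A world below the log sees a final segment of it. If $w<x$ are two such worlds, then the events above $w$ and separated from $x$ form an interval. The following structure prescribes the contents of these intervals, while treating all agents alike.

**Definition 8.** Let $L\ge2$ and $M\ge1$, and let $u$ range over the *agents* $0,\dots,M-1$. The worlds of the structure $\mathcal S_{L,M}$ are

- the *checkpoints* $e_0,\dots,e_L$, $\ell$, $a_u$, and $b_u$, and
- the *events* $c_{u,0}$ and $c_{u,1}$, where $c_{u,i}$ has *kind* $i$.

The checkpoints carry the partial order generated by
$$e_0<e_1<\dots<e_L \qquad\text{and}\qquad e_0<\ell<a_u<b_u<e_L .$$
In addition, $x\le y$ for every world $x$ and every event $y$. For checkpoints $w<x$, put
$$T(w,x)=\begin{cases}\text{the events of kind } j \bmod 2 & \text{if } (w,x)=(e_j,e_{j+1}),\\ \{c_{u,0},c_{u,1}\} & \text{if } (w,x)=(a_u,b_u),\\ \text{all events} & \text{otherwise.}\end{cases}$$
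The relation $R$ consists of the following triples, and of those obtained from them by exchanging the last two entries:

- (R1) $(w,x,y)$, where $x$ and $y$ are incomparable checkpoints above $w$;
- (R2) $(w,x,y)$, where $w<x$ are checkpoints and $y\in T(w,x)$;
- (R3) $(e_j,x,y)$, where $j<L$, $x\in T(e_j,e_L)$, and $y$ is any event.

The structure $\mathcal S^+_{L,M}$ is obtained by adding a new least world $r$, with $R(r,x,y)$ for all $x,y\ne r$.

The log is the set of events seen from $\ell$. Clause (R3) lets the auditor's checkpoints $e_j$ see further events outside the log, which we shall need in Lemma 11.

**Lemma 9.** *If some forward morphism $h:P\to\mathcal S_{L,M}$ takes the value $e_0$, then $M<L$.*

*Proof.* Restrict $P$ to the cone of a point of type $e_0$. Every type occurs in this cone. Call a point an event point or a checkpoint according to its type. The event points form an upward closed set. For a checkpoint $z$, let $E(z)$ be the set of event points above $z$. If $z\le z'$ are checkpoints, then a point of $E(z)$ is separated from $z'$ exactly when it is not in $E(z')$.

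Two checkpoints of the same type $x$ are comparable, because $R(e_0,x,x)$ fails. They see the same event points, because $R(x,x,y)$ fails for all $y$. We may therefore write $E(x)$ for this common set. By Conditions 1 and 2 of Definition 5, for checkpoints $w<x$,
$$E(x)\subseteq E(w), \text{ and the set of types occurring in } E(w)\setminus E(x) \text{ is } T(w,x). \tag{1}$$

The set $E(\ell)$ is a chain, because $R(\ell,x,y)$ fails for all events $x$ and $y$. For $z\in E(\ell)\setminus E(e_L)$, let the *phase* of $z$ be the largest $j$ such that $z\in E(e_j)$. Phases lie in $\{0,\dots,L-1\}$ and are non-decreasing along the chain. By (1), a point of phase $j$ has kind $j\bmod2$.

Each set $I_u=E(a_u)\setminus E(b_u)$ is a convex subset of $E(\ell)\setminus E(e_L)$. By (1), the sets $I_u$ are pairwise disjoint, so they occur one after another in the chain. Also by (1), each $I_u$ contains points of both kinds, so the phase increases strictly within it. The phase thus increases at least $M$ times, and $M\le L-1$. ∎

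We turn this into a formula by the method of Jankov and Fine [3]. Take a letter $p_x$ for each world $x$ of $\mathcal S_{L,M}$, and put
$$\theta_{L,M}= p_{e_0}\wedge\Box\bigvee_x\Big(p_x\wedge\bigwedge_{y\ne x}\neg p_y\wedge\bigwedge_y\pm\Diamond p_y\wedge\bigwedge_{y,y'}\pm(p_y*p_{y'})\Big).$$
Here $\Diamond p_y$ is negated unless $x\le y$, and $p_y*p_{y'}$ is negated unless $R(x,y,y')$.

**Corollary 10.** *Let $M\ge L$. Every substitution instance of $\neg\theta_{L,M}$ is satisfied by every model on a partial order. However, $\theta_{L,M}$ is true at $e_0$ in $\mathcal S^+_{L,M}$ when each $p_x$ holds at $x$ and at no other world of $\mathcal S_{L,M}$.*

*Proof.* Suppose that $\theta_{L,M}$ is true at a point $z$ of a partial order. Send each point of ${\uparrow}z$ to the unique $x$ such that $p_x$ holds there. This is a forward morphism that sends $z$ to $e_0$, contrary to Lemma 9. The valuation was arbitrary, so substitution instances are covered too. The second claim is immediate from the definition. ∎

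## 4 Representation by Lax Frames

We now show that $\mathcal S^+_{L,M}$ is the image of a lax frame when there are few agents. Call a forward morphism *uniform* if any two points of the same type have isomorphic cones. Throughout, isomorphisms of cones are required to preserve types.

**Lemma 11.** *If $L\ge6M$, then there is a uniform forward morphism from a partial order onto $\mathcal S_{L,M}$.*

*Proof.* The points of $P$ are

- the checkpoints of $\mathcal S_{L,M}$, each being its own type;
- the numbers $n\in\mathbb N$, where $n$ has type $c_{u,i}$ if $n\equiv2u+i\pmod{2M}$;
- *side points* $d_{j,u}$, for $0\le j<L$ and each agent $u$, where $d_{j,u}$ has type $c_{u,\,j\bmod2}$.

The checkpoints and the numbers keep their own orders. Fix a multiple $K$ of $2M$ with $K\ge L+2M$, and put
$$d_{j,u}<n \quad\text{iff}\quad n>K+2u+(j\bmod2).$$
Each checkpoint $x$ is placed below the points of $E(x)$, where
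$$\begin{aligned}E(e_j)&=\{n\mid n\ge j\}\cup\{d_{j',u}\mid j'\ge j,\ u<M\}, & E(\ell)&=\mathbb N,\\ E(a_u)&=\{n\mid n\ge2M+2u\}, & E(b_u)&=\{n\mid n\ge2M+2u+2\}.\end{aligned}$$
There are no other strict comparabilities. Each $E(x)$ is upward closed, and $w<x$ implies $E(x)\subseteq E(w)$. Hence $P$ is a partial order.

The cone of a number or side point is a chain of order type $\omega$ that runs periodically through all the event types. It is determined by the type of its first point. This gives uniformity, since each checkpoint type occurs only once. It also gives Conditions 1 and 2 of Definition 5 at numbers and side points.

Condition 1 is clear at checkpoints. For Condition 2, consider the separated pairs above a checkpoint $w$.

*Two checkpoints.* These pairs give exactly the triples (R1).

*A checkpoint $x>w$ and a point of $E(w)\setminus E(x)$.* To obtain exactly the triples (R2), we check (1). The set $E(e_j)\setminus E(e_{j+1})$ consists of the number $j$ and all the $d_{j,u}$. The set $E(a_u)\setminus E(b_u)$ consists of $2M+2u$ and $2M+2u+1$. Both have the required types. Every other difference contains all event types, as follows:

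- if $w$ is some $e_j$, it contains all the $d_{j,u}$ and $d_{j+1,u}$;
- if $w=\ell$, it contains $0,\dots,2M-1$;
- if $w$ is $a_u$ or $b_u$, then $x=e_L$, and it contains $4M,\dots,6M-1$.

*Two event points.* One of them must be a side point. So $w=e_j$ with $j<L$, and the type of that side point is in $T(e_j,e_L)$. Conversely, every type in $T(e_j,e_L)$ is carried by a side point above $e_j$. That point is separated from $L,\dots,L+2M-1$, which lie above $e_j$ and carry all event types. We obtain exactly the triples (R3). ∎

Uniformity allows us to supply the witnesses for $\mathbin{-\!\!*}$ by adding points underneath, without disturbing any cone.

**Lemma 12.** *If $L\ge6M$, then there is a morphism from a lax frame onto $\mathcal S^+_{L,M}$.*

*Proof.* Let $P$ be as in Lemma 11. Call a partial order whose points have types *good* if each of its cones is isomorphic to a cone of $P$. The type map of a good order is a forward morphism to $\mathcal S_{L,M}$, since Conditions 1 and 2 concern only cones.

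Let $Q$ be good, and let $z\in Q$ and $t\in P$ have the same type. By uniformity, ${\uparrow}z\cong{\uparrow}t$. Add to $Q$ a fresh copy of $P\setminus{\uparrow}t$, ordered so that together with ${\uparrow}z$ it forms a copy of $P$. Add no other comparabilities. As cones are upward closed, the result is a partial order in which both $Q$ and the copy of $P$ are upward closed. It is therefore good.

Perform this operation for all such pairs $(z,t)$ at once, using disjoint sets of fresh points. Start from $P$, repeat $\omega$ times, and let $Q_\omega$ be the union. Then $Q_\omega$ is good. Moreover, whenever $z\in Q_\omega$ and $t\in P$ have the same type, $z$ occupies the position of $t$ in some copy of $P$ inside $Q_\omega$.

Suppose that $z$ has type $x$ and that $R(w,x,y)$ holds in $\mathcal S_{L,M}$. By Condition 2 at a point of $P$ of type $w$, there is a triple $R(t',t,t'')$ in $P$ with types $w,x,y$. A copy of $P$ in which $z$ occupies the position of $t$ provides the points required by Condition 3.

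Finally, take two disjoint copies of $Q_\omega$ and add a root of type $r$. Every other point is separated from points of all types except $r$, namely those in the other copy. This gives Condition 2 at the root, and Condition 3 for the triples $(r,x,y)$. Condition 1 at the root is clear, and Condition 3 is vacuous there. ∎

When there are many agents, a small number of letters cannot keep them apart.

**Lemma 13.** *Let $L\ge12\cdot16^k$, let $M$ be arbitrary, and let $V$ be a valuation of $k$ letters on $\mathcal S^+_{L,M}$. Then some lax model satisfies exactly the same formulae in these letters as $(\mathcal S^+_{L,M},V)$.*

*Proof.* Agent $u$ has four worlds: $a_u$, $b_u$, $c_{u,0}$, and $c_{u,1}$. Call two agents *alike* if $V$ agrees on their corresponding worlds. There are at most $16^k$ classes of alike agents. Any permutation of the agents that preserves these classes is an automorphism of the model.

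Let $U$ contain two agents from each class, or one if the class is a singleton. Delete the worlds of all other agents, and call the remaining model $\mathcal N$. Its underlying structure is isomorphic to $\mathcal S^+_{L,|U|}$.

Every pair in $\le$ and every triple in $R$ involves at most two agents. So, if such a tuple contains a world $x$ of $\mathcal N$, then some automorphism fixes $x$ and moves the whole tuple into $\mathcal N$. It follows by induction that each formula in the $k$ letters has the same truth value at $x$ in both models. Every world can be moved into $\mathcal N$ by an automorphism, so the two models satisfy the same formulae.

Since $6|U|\le L$, Lemmas 12 and 6 provide a lax model that satisfies the same formulae as $\mathcal N$. ∎

## 5 The Lower Bound

With one more letter, we can name every world of a structure that has too many agents.

**Lemma 14.** *Let $L\ge12$ and $M\le16^{k+1}$. There is a valuation of $k+1$ letters on $\mathcal S^+_{L,M}$ under which every world is defined by a formula.*

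*Proof.* We begin without letters. Put $\eta_0=\top$ and $\eta_{n+1}=\eta_n*\top$. The *rank* of a world is the largest $n$ such that $\eta_n$ holds there, so rank $n$ is defined by $\eta_n\wedge\neg\eta_{n+1}$. The ranks are as follows:

| World | events | $b_u$ | $a_u$ | $\ell$ | $e_j$ | $r$ |
|---|---|---|---|---|---|---|
| Rank | $0$ | $1$ | $2$ | $3$ | $L-j$ | $L+1$ |

Write $[x]$ for a formula that defines $x$. The worlds $e_1,e_2,e_3$ are defined by their ranks. The formulae
$$\gamma_0=\langle[e_3],[e_2]\rangle\qquad\text{and}\qquad\gamma_1=\langle[e_2],[e_1]\rangle$$
define the sets of events of kinds $0$ and $1$. Among the other worlds, $\langle\top,[e_1]\rangle$ holds exactly at $e_2,\dots,e_L$. Using ranks again, we can now define $r$, $\ell$, and each $e_j$. We also obtain formulae $\alpha$ and $\beta$ that define the set of all $a_u$ and the set of all $b_u$.

There are $16^{k+1}$ ways to evaluate $k+1$ letters at four worlds. Choose a different one for each agent. Let $\lambda(x)$ be the conjunction of the literals, in these letters, that are true at $x$. Since $T(a_u,b_u)=\{c_{u,0},c_{u,1}\}$, we may take
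$$[a_u]=\alpha\wedge\lambda(a_u)\wedge\bigwedge_{i=0,1}\Big(\big(\beta\wedge\lambda(b_u)\big)*\big(\gamma_i\wedge\lambda(c_{u,i})\big)\Big),$$
and then $[b_u]=\beta\wedge\langle\top,[a_u]\rangle$ and $[c_{u,i}]=\gamma_i\wedge\langle\beta,[a_u]\rangle$. ∎

**Theorem 15 (Lower bound).** *Let $k\ge0$, and let $\mathcal R_k$ consist of all basic rules together with all sound rules in at most $k$ letters.*

1. *Some valid formula in $k+1$ letters is not derivable from $\mathcal R_k$.*
2. *Some valid $\mathbin{-\!\!*}$-free formula in $4k+7$ letters is not derivable from $\mathcal R_k$.*

*Proof.* Put $L=12\cdot16^k$, $M=16^{k+1}$, and $\mathcal F=\mathcal S^+_{L,M}$.

Every rule of $\mathcal R_k$ preserves satisfaction in every model on $\mathcal F$. This holds by definition for basic rules, and by Lemma 13 for the others. It extends to substitution instances: evaluate each letter of the rule by the truth set of the formula substituted for it. Hence every derivable formula is satisfied by every model on $\mathcal F$.

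Since $M\ge L$, all instances of $\neg\theta_{L,M}$ are valid, by Corollary 10. It remains to find instances that fail on $\mathcal F$.

For the first claim, substitute for each $p_x$ the formula $[x]$ of Lemma 14. The result has $k+1$ letters and, by Corollary 10, is false at $e_0$.

For the second claim, note that $\mathcal S_{L,M}$ has $L+2+4M\le2^{4k+7}$ worlds. Give them distinct valuations of $4k+7$ letters, and substitute for $p_x$ the conjunction of the literals true at $x$. The result is $\mathbin{-\!\!*}$-free and is again false at $e_0$. ∎

**Corollary 16.** *No set of sound rules with a bounded number of letters per rule derives all valid $\mathbin{-\!\!*}$-free formulae. In particular, neither lax $BL$ nor its $\mathbin{-\!\!*}$-free fragment is axiomatized by finitely many sound rules.*

The corollary also limits sequent calculi. Suppose that the sequents of a calculus can be read as formulae, and that each of its finitely many schemata then becomes a sound rule. Its derivations are then derivations from some $\mathcal R_k$, so it is incomplete for lax $BL$.

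Theorem 15 still holds if the rules may use the universal modality, or the converse of $\Box$, as display calculi do. The proof of Lemma 13 applies to these modalities as it stands, provided that the morphism of Lemma 12 respects them. That morphism is onto. Also, if $z$ has type $x\ge w$, then a point of type $w$ lies below $z$, either at the root or in a suitable copy of $P$.

## 6 A Hilbert Calculus for Lax $BL$: $H_{BL}$

We now show that an explicit axiomatization exists once unboundedly many letters are allowed. The axioms exclude impossible finite configurations, with a letter standing for each point. This is the idea of approximating first-order conditions by modal formulae; compare Venema [15] and Hodkinson [6].

Put $\sigma=\top\mathbin{-\!\!*}\bot$. In a lax model, $\sigma$ holds exactly at the worlds that are comparable with all worlds.

**Definition 17 (Diagram).** A *diagram* is grown from an initial node by finitely many steps. A step from an existing node $x$ does one of the following:

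- it adds a new node $y$ and *requires* $x\le y$;
- it adds new nodes $y,y'$ and requires $R(x,y,y')$;
- it adds new nodes $w,y$ and requires $R(w,x,y)$.

A diagram may also *forbid* facts $x\le y$ and $R(x,y,y')$ between its nodes, and may declare some nodes to be *stems*. It is *realizable* if some partial order on its nodes makes the required facts true, the forbidden facts false, and each stem comparable with every node.

Realizability is decidable by exhaustive search. For each node $x$ of a diagram $D$, take a letter $p_x$, and let $\delta_x$ be the conjunction of

- $p_x$, together with $\sigma$ if $x$ is a stem;
- $\neg\Diamond p_y$ for each forbidden $x\le y$, and $\neg(p_y*p_{y'})$ for each forbidden $R(x,y,y')$;
- for each step from $x$, the formula $\Diamond\delta_y$, $\delta_y*\delta_{y'}$, or $\langle\delta_y,\delta_w\rangle$, according to the form of the step.

Let $\delta_D$ be the formula of the initial node.

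**Definition 18.** The calculus $H_{BL}$ has the basic rules listed after Definition 4, the *root axiom* $\sigma\vee\langle\top,\sigma\rangle$, and the axiom $\neg\delta_D$ for each diagram $D$ that is not realizable.

**Theorem 19 (Soundness).** *Every formula derivable in $H_{BL}$ is valid.*

*Proof.* The root axiom is valid because the root satisfies $\sigma$ and lies below every separated pair.

Suppose that $\delta_D$ is true at some world of a lax model. Choosing witnesses step by step gives a map $f$ from nodes to worlds, with $f(x)\Vdash\delta_x$, under which all required facts are true. The forbidden facts are false under $f$, because $f(y)\Vdash p_y$ for all $y$. The image of a stem is comparable with every world.

List the nodes in order of creation. Put $x\sqsubseteq y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x$ is listed no later than $y$. This is a partial order. Two nodes are separated in it iff their images are separated. A triple of nodes is in its relation $R$ iff its image is, since the first entry of a triple lies strictly below the other two. A required fact $x\le y$ holds because $y$ is newer than $x$, and a forbidden one fails because $f$ is monotone. Hence $D$ is realizable. ∎

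**Theorem 20 (Completeness).** *Every valid formula is derivable in $H_{BL}$.*

*Proof.* We use the standard canonical model ([9]; [1, Chapters 4 and 5]). Its worlds are the maximal consistent sets, with

- $\Gamma\le\Delta$ iff $\Diamond\psi\in\Gamma$ for all $\psi\in\Delta$, and
- $R(\Gamma,\Delta,\Delta')$ iff $\psi*\psi'\in\Gamma$ for all $\psi\in\Delta$ and $\psi'\in\Delta'$.

A formula is true at $\Gamma$ iff it belongs to $\Gamma$. This includes formulae with $\mathbin{-\!\!*}$: by commutativity and residuation, $*$ and $\langle\cdot,\cdot\rangle$ are conjugate normal operators, and so have the same canonical relation up to the order of its arguments.

Let $\phi$ be consistent, and choose $\Gamma\ni\phi$. We construct a lax model in which $\phi$ is true at some world.

First, grow an infinite diagram whose nodes $x$ have types $h(x)$ in the canonical model. The initial node has type $\Gamma$. From each node $x$, take a step for every canonical pair $h(x)\le\Delta$, and for every canonical triple with $h(x)$ in first or second place. Give the new nodes the corresponding types. Forbid each fact that is false of the types, and declare $x$ to be a stem if $\sigma\in h(x)$.

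Every finite subdiagram $D$ grown from the initial node is realizable. To see this, for each forbidden $x\le y$ in $D$, choose $\psi\in h(y)$ with $\Diamond\psi\notin h(x)$. For each forbidden $R(x,y,y')$ in $D$, choose $\psi\in h(y)$ and $\psi'\in h(y')$ with $\psi*\psi'\notin h(x)$. Substitute for each $p_y$ the conjunction of the formulae chosen for $y$. By induction, starting from the newest nodes, the resulting instance of $\delta_x$ is true at $h(x)$. An instance of $\delta_D$ thus belongs to $\Gamma$, so $\neg\delta_D$ is not an axiom.

By propositional compactness, some partial order realizes the whole diagram. The required and forbidden facts together make $h$ a morphism. By Lemma 6, $\phi$ is true at the initial node.

It remains to supply a root. The stems form a chain and, by the root axiom, every node lies at or above a stem. Let $\Sigma$ be the set of subformulae of $\phi$. For $\tau\subseteq\Sigma$, a *$\tau$-stem* is a stem at which the true members of $\Sigma$ are exactly those in $\tau$. As $\Sigma$ is finite, we can choose $\tau$ so that every stem lies at or above a $\tau$-stem. Then every finite set of nodes has a $\tau$-stem as a lower bound.

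Add a least point $\rho$ at which exactly the letters in $\tau$ hold. We claim, by induction on $\psi\in\Sigma$, that $\psi$ keeps its truth value at the old nodes, and that it holds at $\rho$ iff $\psi\in\tau$. The Boolean cases are immediate.

For $\Box$ and $*$, the old cones are unchanged. Witnesses above a $\tau$-stem also lie above $\rho$. Conversely, old witnesses above $\rho$ lie above some $\tau$-stem, and $\rho$ itself can be replaced as a witness by any $\tau$-stem.

A formula with main connective $\mathbin{-\!\!*}$ is vacuously true at $\rho$ and at all stems. At old nodes, the only new triples have the form $R(\rho,x,y)$, and in these $\rho$ can be replaced by a $\tau$-stem below $x$ and $y$. This proves the claim, so $\phi$ is true at a world of a lax model. ∎

If $*$ and $\langle\cdot,\cdot\rangle$ are read as binary diamonds, then each $\neg\delta_D$ is a Sahlqvist formula, and the root axiom has no letters. Theorem 15 therefore cannot be strengthened to exclude all canonical axiomatizations, as can be done for relation algebras [7].

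Finally, the root axiom has no proof in $T_{BL}$. The rules of that calculus remain sound on tree-like orders without a root, and the axiom fails in the order obtained by attaching one new leaf above each element of $\mathbb Z$. So, for formulae with $\mathbin{-\!\!*}$, the completeness theorem of [4] has to be understood over orders that need not be rooted. Theorem 15 holds on either reading, since its formulae are true in all partial orders and the frames of Lemma 12 are rooted.
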